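# A SHORT PROOF OF SCHLESINGER'S THEOREM ON PERFECT TWO-DIMENSIONAL GRAMMARS

Claude

*Autonomous unpublished manuscript*

Schlesinger showed that, in a perfect two-dimensional grammar generating at least one image, the value of the potential function at a minimizing vector equals the maximum of the additive similarity function. We prove this by choosing a minimizing vector with the fewest tight nodes and arcs and varying a single potential. No duality theorem, convexity, or descent algorithm is used.

## THE PRESENT STATE OF THE PROBLEM

Schlesinger [1] posed the recognition of a noisy image as the maximization of an additive similarity function $F$ over the images generated by a two-dimensional grammar. He bounded $F$ from above by a function $K$ of real parameters called potentials. His main result, Theorem 4, says that the bound is exact at a minimizing vector of potentials, provided the grammar is perfect and generates an image.

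The difficulty lies in his Theorem 2, by which the nodes and arcs that are tight at a minimizing vector contain a nonempty undiminishable subgrammar. This holds for any grammar that generates an image or has all its cells connected to the visual field. In current terminology, the active tuples of an optimal reparametrization have a nonempty arc-consistency closure. Three ways of proving it are known to us, and each needs an apparatus that is absent from the statement.

1. The first way is linear programming duality. It is taken in [1] and in the later expositions [2, 3]. The minimization of $K$ is rewritten as a linear program, its dual is formed, and the duality theorem supplies consistent nonnegative weights on the tight nodes and arcs. Elimination cannot remove an element of positive weight. This last step is short, but the existence of the weights, which is the substance of the matter, is left to the duality theorem. The argument through subdifferentials in [4, Sections 2–3] rests on the same existence statement.

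2. The second way is to suppose that elimination empties a cell and to construct better potentials. This is done by the algorithm of Koval and Schlesinger [5] and by the virtual arc consistency algorithm [6]; see [7, 8] for recent extensions. One records the order and the causes of the eliminations, traverses the record backwards to assemble a direction of descent, and then chooses a step length.

3. The third way is to analyze a coordinate descent algorithm, such as the diffusion of Kovalevsky and Koval (see [2, 9]) or the message passing of [10, Theorem 5]. The shortest such argument known to us, and the closest to ours, is Werner's [4, Propositions 12–15]. It defines an update by a balance equation, determines the effect of the update on the tight set, and follows the iterates until this set stabilizes. It treats an unconstrained maximum of affine functions in which every variable occurs with both signs. The function $K$ is a sum of maxima and is minimized under constraints, so a further reduction is required. Constrained problems are covered by the theory of Werner, Průša, and Dlask [11, 12], which works with epigraphs, faces, and relative interiors of convex sets.

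In the present article this apparatus is replaced by one choice: among the minimizing vectors we take one whose tight set is as small as possible. If an elimination were applicable to that set, a small change of one potential would make the set smaller. The tight set is therefore itself the required subgrammar. The argument is carried out directly for the function and the constraints of [1]. It has no dual variables, no record of eliminations, and no update rule or sequence of iterates, and it invokes no outside result.

Neither the theorems nor the elementary move are new. That a change of one variable can perform an elimination is the mechanism of diffusion, made explicit in [4, Proposition 13]. Our extremal vector is a combinatorial substitute for the relative interior minimizer of [11, Section 3], or for a strictly complementary solution (compare [4, Proposition 1 and Theorem 4]). The general plan of perturbing optimal potentials according to their tight graph goes back to Egerváry [13]. The contribution here is only the reduction of the proof to this one choice and this one move. Theorems 1–4 below are numbered as in [1], and all four are proved in full.

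## GRAMMARS AND THEIR VARIANTS

We use the graph form of the definitions in [1]. A *grammar* $G$ has a finite set $T$ of *cells*, divided into the *visual field* $T_v$ and the *description field* $T_s$. On $T$ there is a symmetric adjacency relation, under which no cell is adjacent to itself. Each cell holds finitely many *nodes*, which stand for the symbols allowed in it, and each visual cell holds at least one. The cell of a node $\sigma$ is written $t(\sigma)$.

Certain unordered pairs of nodes in adjacent cells are designated as *arcs*. For a node $\sigma$ and a cell $\tau$ adjacent to $t(\sigma)$, let $P(\sigma,\tau)$ be the set, possibly empty, of arcs that join $\sigma$ to nodes of $\tau$.

A *variant* is a choice of one node in every cell, and its *image* is the part lying in the visual field. The variant is *feasible* if any two of its nodes in adjacent cells are joined by an arc. These arcs are called the arcs of the variant. The grammar *generates* the images of its feasible variants.

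Theorems 2 and 4 require the following nondegeneracy condition.

**(C)** Either $G$ generates at least one image, or every cell is connected to the visual field by a chain of adjacent cells.

A condition of this kind is tacit in [1], where the dual weights are normalized in the description cells as well as in the visual ones. We shall see at the end that it cannot be omitted.

## ELIMINATION. PERFECT GRAMMARS

A *subgrammar* $H$ is any set of nodes and arcs of $G$. A feasible variant of $G$ is *feasible in $H$* if all its nodes and arcs belong to $H$, and $H$ is then said to generate its image.

An *elimination* removes from $H$ either an arc with an end outside $H$, or a node that has no arc of $H$ toward some adjacent cell. Thus no elimination is applicable exactly when, for every node $\sigma$ of $G$ and every cell $\tau$ adjacent to $t(\sigma)$,

$$
\sigma\in H\iff H\text{ contains an arc of }P(\sigma,\tau). \tag{1}
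$$

**Definition.** A subgrammar is *undiminishable* if it satisfies (1), and *nonempty* if it has a node in every cell. The grammar $G$ is *perfect* if each of its nonempty undiminishable subgrammars generates an image.

## POTENTIALS AND THE RECOGNITION OF REAL IMAGES

The observed image is fixed and will be left out of the notation. It assigns a real number $f(\sigma)$ to each node of the visual field, and we put $f(\sigma)=0$ on the description field. The *similarity* $F(v)$ of an image $v$ is the sum of $f$ over its nodes.

A vector $\varphi$ of *potentials* has one real component $\varphi(\sigma,\tau)$ for every node $\sigma$ and every cell $\tau$ adjacent to $t(\sigma)$. It determines the *height* of each node and the *tension* of each arc:

$$
h(\sigma)=f(\sigma)+\sum_{\tau}\varphi(\sigma,\tau),\qquad
\delta(\sigma,\sigma')=\varphi(\sigma,t(\sigma'))+\varphi(\sigma',t(\sigma)). \tag{2}
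$$

(In [1] the potentials carry signs that depend on an orientation of the adjacency relation. Negating those with $\tau\in M^+(t(\sigma))$, in the notation used there, gives (2).)

The vector is *feasible* if all tensions are nonnegative and all heights in the description field are nonpositive. Define the *level* $c(t)$ to be the greatest height in $t$ if $t\in T_v$, and zero if $t\in T_s$. For a feasible vector, no node is higher than the level of its cell. The *potential function* is

$$
K(\varphi)=\sum_{t\in T_v}\ \max_{t(\sigma)=t}h(\sigma)=\sum_{t\in T}c(t).
$$

A feasible vector is *optimal* if it minimizes $K$ among the feasible vectors. As in [1], the existence of such a vector is a hypothesis of Theorems 2 and 4.

Call a node *tight* if its height equals the level of its cell, and an arc *tight* if its tension is zero. The tight nodes and arcs form a subgrammar, denoted by $G'(\varphi)$. The first theorem explains its role.

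**THEOREM 1.** Let $\varphi$ be a feasible vector, and let $z$ be a feasible variant of $G$ with image $v$. Then $K(\varphi)\ge F(v)$, with equality if and only if $z$ is feasible in $G'(\varphi)$.

*Proof.* Each potential at a node of $z$ occurs in the tension of exactly one arc of $z$, and these tensions contain no other potentials. By (2), the sum of the heights in $z$ is therefore $F(v)$ plus the sum of the tensions in $z$. Hence

$$
K(\varphi)-F(v)=\sum_{\text{nodes of }z}\bigl(c(t(\sigma))-h(\sigma)\bigr)+\sum_{\text{arcs of }z}\delta(\sigma,\sigma').
$$

Every term on the right is nonnegative, and it vanishes exactly when its node or arc is tight. Q.E.D.

We come to the step for which duality was used in [1].

**THEOREM 2.** Let $G$ satisfy (C), and let $\varphi^*$ be optimal. Then $G'(\varphi^*)$ contains a nonempty undiminishable subgrammar.

*Proof.* Among the optimal vectors $\varphi$ with $G'(\varphi)\subseteq G'(\varphi^*)$, choose one for which $H=G'(\varphi)$ has the fewest elements. Suppose that (1) fails for some $\sigma$ and $\tau$. A change of $\varphi(\sigma,\tau)$ shifts $h(\sigma)$ and the tensions in $P(\sigma,\tau)$ by the same amount, and affects no other height or tension.

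a) If $\sigma$ is not tight but some arc of $P(\sigma,\tau)$ is, increase $\varphi(\sigma,\tau)$ so little that $\sigma$ stays below the level of its cell. No level changes, and no arc of $P(\sigma,\tau)$ remains tight.

b) If $\sigma$ is tight but no arc of $P(\sigma,\tau)$ is, decrease $\varphi(\sigma,\tau)$ so little that the tensions in $P(\sigma,\tau)$ stay positive. The vector remains feasible and no level rises. Since $K$ was minimal, no level falls either. Hence $\sigma$ ceases to be tight.

In both cases we obtain an optimal vector whose tight set is a proper subset of $H$, contrary to the choice of $\varphi$. Thus $H$ is undiminishable.

It remains to see that $H$ is nonempty. Every visual cell has a tight node, namely a highest one. By (1), a node of $H$ has an arc of $H$ toward each adjacent cell, and the other end of that arc is also in $H$. So $H$ has a node in every cell connected to the visual field. If some connected component of $T$ has no visual cell, then $G$ has a feasible variant by (C). On that component alone $K=F=0$, so Theorem 1, applied to the component, shows that the nodes of this variant there are tight. Q.E.D.

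The extremal choice is needed because $G'(\varphi^*)$ itself may be diminishable. For example, take two adjacent visual cells, $t$ with nodes $a,b$ and $\tau$ with nodes $a',b'$, and take the arcs $aa'$ and $bb'$. Let $f(b')=-1$, with $f=0$ elsewhere. The zero vector is optimal by Theorem 1, and everything except $b'$ is tight. Increasing $\varphi(b',t)$ by $1/2$, as in a), removes $bb'$ from the tight set. Then decreasing $\varphi(b,\tau)$ by $1/4$, as in b), removes $b$ and leaves the undiminishable subgrammar $\{a,a',aa'\}$.

The two remaining theorems follow at once.

**THEOREM 3.** Let $\varphi$ be feasible, and let $G'(\varphi)$ generate an image $v$. Then $v$ has the greatest similarity among the images generated by $G$, and $F(v)=K(\varphi)$.

*Proof.* An image generated by a subgrammar is generated by $G$. By Theorem 1, $F(v)=K(\varphi)\ge F(w)$ for every image $w$ generated by $G$. Q.E.D.

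**THEOREM 4.** Let $G$ be a perfect grammar satisfying (C), and let $\varphi^*$ be optimal. Then $G'(\varphi^*)$ generates an image, and

$$
K(\varphi^*)=\max\{F(v): v\text{ is generated by }G\}.
$$

*Proof.* By Theorem 2, $G'(\varphi^*)$ contains a nonempty undiminishable subgrammar. Since $G$ is perfect, this subgrammar generates an image, and hence so does $G'(\varphi^*)$. Theorem 3 gives the equality. Q.E.D.

Condition (C) takes nothing away from Theorem 4, since it holds whenever the maximum in that theorem is defined. Nor can it be omitted. Take an isolated visual cell and two adjacent description cells, with one node in each cell and no arcs. Then $K$ is constant and the zero vector is optimal, but there is no nonempty undiminishable subgrammar. This grammar is vacuously perfect and generates no image, so the conclusions of Theorems 2 and 4 both fail.

The longer proofs yield objects that ours does not, namely dual weights or algorithms for lowering $K$. For the exactness of the bound these are unnecessary. The extremal argument uses only that the grammar is finite and that $K$ is a strictly increasing function of the levels of the visual cells.

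## LITERATURE CITED

1. M. I. Schlesinger, "Syntactic analysis of two-dimensional visual signals in the presence of noise," Kibernetika, No. 4, 113–130 (1976); English translation in Cybernetics, **12**, 612–628 (1976).
2. T. Werner, "A linear programming approach to max-sum problem: A review," IEEE Trans. Pattern Anal. Mach. Intell., **29**, No. 7, 1165–1179 (2007).
3. B. Savchynskyy, "Discrete graphical models: An optimization perspective," Found. Trends Comput. Graph. Vis., **11** (2019); arXiv:2001.09017.
4. T. Werner, "On coordinate minimization of convex piecewise-affine functions," Research Report CTU-CMP-2017-05 (2017); arXiv:1709.04989.
5. V. K. Koval and M. I. Schlesinger, "Two-dimensional programming in image analysis problems" [in Russian], Avtomatika i Telemekhanika, No. 8, 149–168 (1976).
6. M. C. Cooper, S. de Givry, M. Sanchez, T. Schiex, M. Zytnicki, and T. Werner, "Soft arc consistency revisited," Artificial Intelligence, **174**, 449–478 (2010).
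7. T. Dlask and T. Werner, "Using constraint propagation to bound linear programs," J. Artif. Intell. Res., **80**, 665–718 (2024).
8. A. Lev-Ran, P. Arkhipov, and V. Kolmogorov, "Tighter relaxations for MAP-MRF optimization via singleton arc consistency," arXiv:2605.13392 (2026).
9. M. I. Schlesinger and K. Antoniuk, "Diffusion algorithms and structural recognition optimization problems," Cybernetics and Systems Analysis, **47**, 175–192 (2011).
10. V. Kolmogorov, "A new look at reweighted message passing," IEEE Trans. Pattern Anal. Mach. Intell., **37**, No. 5 (2015); arXiv:1309.5655.
11. T. Werner and D. Průša, "Relative interior rule in block-coordinate minimization," arXiv:1910.09488 (2019).
12. T. Werner, D. Průša, and T. Dlask, "Relative interior rule in block-coordinate descent," in: Proc. IEEE/CVF Conference on Computer Vision and Pattern Recognition (2020).
13. J. Egerváry, "On combinatorial properties of matrices" [in Hungarian], Matematikai és Fizikai Lapok, **38**, 16–28 (1931).
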